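# GUARD-ZONE LEARNING WITH A LEARNED METRIC: THE CRITICAL THRESHOLD FOR MEAN SQUARED ERROR

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Generalized Guard-zone Algorithm (GGA) discards a training sample whose distance from the current mean exceeds a threshold λ. We ask how large λ must be for the mean squared error (MSE) to have the order 1/n of the ordinary sample mean. We treat the N-feature version in which the mean and the Mahalanobis metric are both computed from the accepted samples, and λ is a constant with λ² > N + 2. For a normal class, with the first N + 1 samples accepted unconditionally, the MSE has exact order $n^{-(\lambda^2-N-2)/6}$, $(\log n)/n$ or $1/n$ according as λ² is less than, equal to or greater than N + 8. With one feature, the running three-sigma rule is therefore exactly critical. The lower bounds hold for all smooth positive densities with mild decay, including those of normal classes with mislabeling. We also quantify the benefit of a larger initial sample, and find the exact constants for one normal feature, two initial samples and λ ≥ 3.

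GGA  Learning  Critical threshold  Mean squared error  Three-sigma rule

## 1. INTRODUCTION

The GGA of Pathak and Pal,⁽¹⁾ which extends an algorithm of Chien,⁽²⁾ updates its estimates only with samples lying in a guard zone around the current mean. Pal and Pal⁽³⁾ proposed choosing the threshold by comparing its MSE with that of the non-GGA, which accepts every sample. They obtained approximate thresholds depending only on the dimension and the iteration number. Their comparison raises a basic question. If the shape of the zone is also learned from the accepted samples, for which thresholds do the two MSEs have even the same order?

The difficulty is that the initial samples may lie close to a hyperplane. The zone is then thin, it admits few samples, and it can widen only through those few. We determine the cost of this event, and find that for the smallest initial sample the order of the MSE changes at λ² = N + 8. The limiting distribution shows no change there.

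The asymptotic theories of reweighted estimators⁽⁴⁾ and iterated Huber-skip estimators⁽⁵⁾ concern rejection from a complete sample. The online Mahalanobis detector of Guillot *et al.*⁽⁶⁾ continues to update with flagged samples. For general stochastic approximation, Borkar *et al.*⁽⁷⁾ prove that the normalized error covariance converges to the covariance in the central limit theorem. They assume global Lipschitz and stability conditions which the GGA does not satisfy, and give a counterexample with Markovian noise. Here that conclusion fails with independent normal samples. The closest precedent known to us is Starr's finding⁽⁸⁾ that the risk efficiency of a sequential stopping rule depends on the initial sample size, through early underestimation of the variance. A stopping rule has no recovery phase, and it is the speed of recovery that produces our threshold.

## 2. THE GGA WITH A LEARNED METRIC

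Let $X_1,X_2,\ldots\in\mathbb R^N$ be the training samples carrying a given label. Our standing assumptions are:

(A1) The samples are independent, with a common positive $C^2$ density satisfying $f(x)\le C(1+|x|)^{-N-1}$.

(A2) The threshold is a constant with $\lambda^2>N+2$.

(A3) The first $s=N+r$ samples, called the *seed*, are accepted unconditionally, where $r\ge1$ is fixed.

Under the mislabeling model of Ref. (3), normal classes give a finite normal mixture $f$, which satisfies (A1). Assumption (A2) says that the uniform distribution on a zone has a larger dispersion matrix than the one defining the zone. The choice $r=1$ is the smallest giving a nonsingular dispersion matrix.

Let $Y_1,Y_2,\ldots$ be the accepted samples. The *state* after $k\ge s$ acceptances is
$$m_k=\frac1k\sum_{i\le k}Y_i,\qquad V_k=\frac1k\sum_{i\le k}(Y_i-m_k)(Y_i-m_k)'.$$
The next accepted sample is the next one to fall in
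$$G(m_k,V_k)=\{x:(x-m_k)'V_k^{-1}(x-m_k)\le\lambda^2\}.$$
If $K_n$ of the first $n$ samples are accepted, the estimate is $\hat\mu_n=m_{K_n}$. The procedure is affine equivariant.

The gain is thus the reciprocal of the number of accepted samples, the choice which reproduces the errors of the mean in Table 2 of Ref. (3). Theorem 5.1 of that paper concerns a different version, with gain $1/n$ and a metric formed from all the samples.

Put
$$\gamma=\frac{\lambda^2-N-2}{6},\qquad
\rho_n=\begin{cases}n^{-\gamma},&\gamma<1,\\ (\log n)/n,&\gamma=1,\\ 1/n,&\gamma>1.\end{cases}$$

### Notation

Constants $C,c>0$ never depend on $k$, $n$ or the seed values. Compactness of a set of states refers to the space of pairs $(m,V)$ with $V$ positive definite. We write $E_k,P_k$ for conditioning on $Y_1,\ldots,Y_k$.

Let $p_k$ be the probability of $G(m_k,V_k)$ under $f$, and $T_k$ the arrival time of $Y_k$. Under $P_k$, the density of $Y_{k+1}$ is $f$ conditioned on the zone. Given the whole sequence $Y$, the waiting times $T_{k+1}-T_k$ are independent and geometric with means $1/p_k$.

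With $a_k=1/(k+1)$ and $z=V_k^{-1/2}(Y_{k+1}-m_k)$, we have $|z|\le\lambda$ and
$$m_{k+1}=m_k+a_kV_k^{1/2}z,\qquad V_{k+1}=(1-a_k)V_k^{1/2}(I+a_kzz')V_k^{1/2}.\tag{1}$$
Hence, uniformly in the state,
$$\log\det V_{k+1}-\log\det V_k=a_k(|z|^2-N)+O(a_k^2).\tag{2}$$
We write $b=E_kz$, $M=E_kzz'$ and $D=\lambda^2-\operatorname{tr}M>0$.

A *noise* is a sequence $e_k=a_k\xi_{k+1}+O(a_k^2)$ with $E_k\xi_{k+1}=0$, where $|\xi_{k+1}|$ and the implied constant have nonrandom bounds. Its *size* is
$$Z=\sup_{l\le k}\,l^{1/3}|e_l+\cdots+e_k|.$$
Azuma's maximal inequality, summed over $l$, gives
$$P_s(Z>x)\le Ce^{-cx^2}.\tag{3}$$
The same holds under $P_{k_0}$ for a noise starting at $k_0$. For the other standard martingale results used below, see Ref. (9).

## 3. THIN GUARD ZONES AND A DISTRIBUTION-FREE LOWER BOUND

We need a function which increases along the mean motion of (1). The one below is related to the shadow kernel of mean shift⁽¹⁰⁾ and to the objectives of redescending M-estimation.⁽¹¹⁾ All lemmas are proved in the Appendix.

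**Lemma 3.1.** *Let $d\ge1$, $\alpha\ge1$ and $L=\lambda^2-d>2\alpha$. Let $g$ be positive and $C^2$ on $\mathbb R^d$, with $g(x)\le C(1+|x|)^{-d-1}$. Define*
$$\Phi(m,V)=\frac1\alpha\log\int[\lambda^2-(x-m)'V^{-1}(x-m)]_+^\alpha\, g(x)\,dx-\frac1L\log\det V.$$
*Then $\Phi$ is $C^2$ and its superlevel sets are compact. Compute $b,M,D$ from the density proportional to $(\lambda^2-|z|^2)^{\alpha-1}g(m+V^{1/2}z)$ on $|z|<\lambda$. The derivative of $\Phi$ in the direction $(V^{1/2}b,\ V^{1/2}(M-I)V^{1/2})$ is*
$$\dot\Phi=\frac{2|b|^2+\operatorname{tr}[(M-I)^2]+(\operatorname{tr}M-d)^2/L}{D}\ge0.$$

We use $(d,\alpha)=(N-1,3/2)$ in this section and $(N,1)$ in the next. In both cases $L>2\alpha$ is exactly (A2).

**Theorem 3.1.** *Under (A1)–(A3), for every $\theta\in\mathbb R^N$ and $A>0$ there is $c>0$ such that, for all large $n$,*
$$P(|\hat\mu_n-\theta|>A)\ge c\rho_n^{\,r}.$$

*Proof.* **Step 1: a thin seed.** Choose $N$ points spanning a hyperplane at distance more than $A+2$ from $\theta$. With positive probability, $Y_1,\ldots,Y_N$ fall in small fixed balls about these points and span a hyperplane at distance more than $A+1$. Condition on such values.

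Use affine coordinates $x=(x^\circ,x_N)$ in which $x_N$ is signed distance from the latter hyperplane and $Y_1^\circ,\ldots,Y_N^\circ$ form a fixed simplex. These coordinate changes range over a compact set, so all constants and compact sets below can be chosen uniformly. It suffices to show that the last coordinate of $\hat\mu_n$ lies in $[-1,1]$ with probability at least $c\rho_n^r$. When $N=1$, omit $x^\circ$, $\Phi$ and Step 3.

Let $(m_k^\circ,V_k^\circ)$ be the projected state. Let $\ell_k(x^\circ)$ be the affine least-squares fit of $x_N$ over the accepted samples, and $\sigma_k^2$ the residual variance, so that $\det V_k=\sigma_k^2\det V_k^\circ$. Put $\delta_k=|\ell_k|+\sigma_k$, where $|\ell_k|$ is the norm of the coefficient vector.

With probability at least $c\varepsilon^r$, the remaining $r$ seed points satisfy $|x^\circ|\le1$ and $|x_N|\le\varepsilon$. The projected state then lies in a fixed compact set, and $\delta_s\le C\varepsilon$.

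**Step 2: the rate of widening.** Suppose that the projected state lies in a compact set $\mathcal K$ and $\delta_k\le1$. Write
$$z^\circ=(V_k^\circ)^{-1/2}(Y_{k+1}^\circ-m_k^\circ),\qquad \zeta=(Y_{k+1,N}-\ell_k(Y_{k+1}^\circ))/\sigma_k,$$
so that $|z|^2=|z^\circ|^2+\zeta^2$. The volume of the zone, the recursive least-squares formula and (1) give
$$p_k\le C\sigma_k,\qquad|\ell_{k+1}-\ell_k|\le Ca_k\sigma_k,\qquad\sigma_{k+1}\le C\sigma_k.\tag{4}$$

Put $g=f(\cdot,0)$. Up to a factor $1+O(\delta_k)$, the density of $(z^\circ,\zeta)$ on the ball is proportional to $g(m_k^\circ+(V_k^\circ)^{1/2}z^\circ)$. Under this approximating law, $z^\circ$ has the density of Lemma 3.1 with $\alpha=3/2$, and $\zeta$ is conditionally uniform with variance $(\lambda^2-|z^\circ|^2)/3$. Therefore
$$E_k(3\zeta^2+|z^\circ|^2)=\lambda^2+O(\delta_k).$$

Let $\Phi_k=\Phi(m_k^\circ,V_k^\circ)$ and $H_k=\log\sigma_k+\frac16\log\det V_k^\circ$. By (2) in dimensions $N$ and $N-1$, the increment of $H_k$ is $a_k(3\zeta^2+|z^\circ|^2-N-2)/6+O(a_k^2)$. Applying Taylor's formula to $\Phi$ as well, we obtain
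$$H_{k+1}-H_k=a_k(\gamma+O(\delta_k))+e_k,\qquad \Phi_{k+1}-\Phi_k\ge-Ca_k\delta_k+\tilde e_k.\tag{5}$$
Here $e_k,\tilde e_k$ are noises with bounds depending on $\mathcal K$. We set them to zero whenever the suppositions of this step fail.

**Step 3: passing the early stages.** We claim that there is a compact set $\mathcal K_0$ with the following property. For every $k_0$ and all small $\varepsilon$, the projected state stays in $\mathcal K_0$ up to index $k_0$ with conditional probability at least $c(k_0)>0$.

Consider an ideal path which takes $Y^\circ=m_s^\circ$ until a large fixed index $k_1$. Thereafter it cycles through the points obtained by adding to $m_{k_1}^\circ$ the columns of $\pm\sqrt{N-1}\,(V_{k_1}^\circ)^{1/2}$. Each full cycle restores the projected state exactly. The path thus stays in a compact set, and $|z^\circ|^2\le N-1+O(1/k_1)\le N<\lambda^2$ along it.

Let $\mathcal K_0$ be a compact neighbourhood of that set. By Step 2, the density of $z^\circ$ is bounded below near the ideal values. The claim follows by continuity, and (4) gives $\delta_k\le C(k_0)\varepsilon$ along the way.

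**Step 4: the duration of the trap.** Take $\mathcal K$ to contain $\{\Phi\ge\min_{\mathcal K_0}\Phi-2\}$. By (3), we can fix $k_0$ so that, with conditional probability at least $1/2$, all partial sums of both noises from $k_0$ onward lie in $[-1,1]$.

Put $k_\varepsilon=\lfloor(\varepsilon_1/\varepsilon)^{1/\gamma}\rfloor$, with $\varepsilon_1$ a small constant. On the preceding events,
$$\Phi_k\ge\Phi_{k_0}-2,\qquad H_k\le H_{k_0}+\gamma\log(k/k_0)+2\qquad(k_0\le k\le k_\varepsilon).$$
Indeed, if these inequalities hold up to $k$, the projected state has stayed in $\mathcal K$ and $\sigma_i\le C\varepsilon i^\gamma$ for $i\le k$. Then (4) gives $\delta_i\le C\varepsilon i^\gamma\le C\varepsilon_1$ and $\sum_{i\le k}a_i\delta_i\le C\varepsilon_1$. For small $\varepsilon_1$, (5) gives both inequalities at $k+1$.

It follows that $|m_{k,N}|=|\ell_k(m_k^\circ)|\le1$ and $p_k\le C\varepsilon k^\gamma$ for $s\le k\le k_\varepsilon$. Hence
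$$E(T_{k_\varepsilon}\mid Y)\ge\frac c\varepsilon\sum_{k_0\le k<k_\varepsilon}k^{-\gamma}\ge
\begin{cases}c\,\varepsilon^{-1/\gamma},&\gamma<1,\\ c\,\varepsilon^{-1}\log(1/\varepsilon),&\gamma=1,\\ c\,\varepsilon^{-1},&\gamma>1.\end{cases}$$
This exceeds $2n$ when $\varepsilon$ is a sufficiently small multiple of $\rho_n$.

A sum of independent geometric variables has variance at most its squared mean. By the Paley–Zygmund inequality, it exceeds half its mean with probability at least $1/8$. In that event $K_n<k_\varepsilon$, which proves the theorem. ∎

## 4. THE MSE OF THE GGA FOR A NORMAL CLASS

We now assume:

(L1) $f$ is normal with mean $\mu$ and nonsingular dispersion matrix $\Sigma$.

The non-GGA, that is, the sample mean, has MSE $\operatorname{tr}\Sigma/n$. By equivariance, $\mathrm{MSE}_n=E|\hat\mu_n-\mu|^2$ is also proportional to $\operatorname{tr}\Sigma$. We therefore take $\mu=0$ and $\Sigma=I$ in the lemmas and proofs. Let $y_1\ge\cdots\ge y_N$ denote the eigenvalues of $V^{-1}$.

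**Lemma 4.1.**

*(a) We have $m_{k+1}=(I-a_k\Gamma_k)m_k+a_k\eta_{k+1}$, where $\eta_{k+1}=Y_{k+1}-E_kY_{k+1}$ satisfies $E_ke^{x'\eta_{k+1}}\le e^{|x|^2/2}$ for all $x$. The matrix $\Gamma$ is a continuous symmetric function of the state, with $0\prec\Gamma\preceq I$. Also $m'\Gamma m\to\infty$ as $|m|\to\infty$, uniformly for $V$ in compact sets.*

*(b) In an eigenbasis of $V$, $M_{ii}\ge D/2-\lambda^4/(8y_i)$.*

*(c) Exactly one state satisfies $b=0$ and $M=I$. It maximizes $\Phi$ and has the form $(0,vI)$, with*
$$\frac{3\gamma}{1+3\gamma}<v\le1.\tag{6}$$
*At this state $\Gamma=\operatorname{Cov}\eta=vI$.*

Explicitly, $v$ is the positive root of $vP(\chi_N^2\le\lambda^2v)=P(\chi^2_{N+2}\le\lambda^2v)$. Put
$$p=P(\chi_N^2\le\lambda^2v),\qquad \nu=\frac{v}{(2v-1)p}\quad(\text{when }v>1/2).$$

### Recovery from a thin seed

A zone may be thin in several directions at once. Let $\Pi_j$ be the $j$th elementary symmetric function of $y_1,\ldots,y_N$, and define
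$$\Delta=(\det V)^{-1/2},\qquad R_j=(\Pi_j\Delta^j)^{1/(j+2)}\quad(0\le j\le N).$$
Thus $R_0=1$ and $R_N=\Delta$. The exponents are chosen so that $D$ cancels from the bound on the drift of $\log R_j$. Let $R=\max_jR_j(V_s)$ and $\kappa=R^{1/\gamma}$.

Write $U_k=|m_k|^2+\operatorname{tr}V_k$, $U^*=\sup_kU_k$ and $m^*=\sup_k|m_k|$. Call a random variable $\Xi\ge1$ *moderate* if, for all $q,\varepsilon>0$,
$$E_s\Xi^q\le C_{q,\varepsilon}\,e^{\varepsilon U_s}.$$
Sums, products and powers of moderate variables are moderate. By (3), so is $e^{CZ}$. The symbol $\Xi$ may denote different moderate variables in different places.

**Lemma 4.2.**

*(a) For all small $\varepsilon$, $E_se^{\varepsilon U^*}\le Ce^{C\varepsilon U_s}$. In particular, $1+U^*$ is moderate.*

*(b) There are $t\in(1,2)$ and an integrable function $B\ge1$ of the seed such that*
$$E_s[\Xi\, e^{t(m^*)^2/2}]\le CB,\qquad E[B;R>x]\le Cx^{-r}.$$
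*The first bound holds for every moderate $\Xi$, with $C$ depending only on its constants $C_{q,\varepsilon}$.*

**Lemma 4.3.** *There is a moderate $\Xi$ such that $\det V_k\ge c$ for all $k\ge\Xi\kappa$, and*
$$1/p_k\le\Xi\, e^{(m^*)^2/2}(1+Rk^{-\gamma})\qquad(k\ge s).\tag{7}$$

**Lemma 4.4.** *The state converges almost surely to $(0,vI)$. If $0<u<v$ and $u\ne1/2$, then*
$$S_k:=\sup_{j\ge k}|m_j|\le\Xi_k\,[(\kappa/k)^u+k^{-1/2}],\tag{8}$$
*where the $\Xi_k$ are moderate with constants independent of $k$.*

### The error after n training samples

These lemmas count accepted samples. To return to the number of samples presented, define
$$J=s+\Big\lceil\kappa+R\sum_{1\le i\le\kappa}i^{-\gamma}\Big\rceil.$$
This has order $R^{1/\gamma}$, $R\log(eR)$ or $R$ according as $\gamma<1$, $\gamma=1$ or $\gamma>1$. Lemma 4.2 therefore gives
$$E[B;J>x]\le C\rho_x^{\,r}\qquad(x\ge2).\tag{9}$$

Since $\sum_{i\le k}(1+Ri^{-\gamma})\le2k+J$, inequality (7) gives $E(T_k^2\mid Y)^{1/2}\le\Xi e^{(m^*)^2/2}(k+J)$. As $t<2$, it follows that
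$$P(T_k>n\mid Y)\le\Xi\, e^{t(m^*)^2/2}\,[(k+J)/n]^t.\tag{10}$$

Let $u$ be as in Lemma 4.4, and suppose $1\le\beta<t$ and $2u\beta<t$. Splitting according to the value of $K_n$,
$$|\hat\mu_n|^{2\beta}\le(m^*)^{2\beta}1\{T_J>n\}+\sum_{k\in\{J,2J,4J,\ldots\},\ k\le n}S_k^{2\beta}\,1\{T_{2k}>n\}.$$
By (8), (10) and Lemma 4.2(b), the first term has $E_s$-expectation at most $CB\min(1,J/n)^t$. The term with index $k$ has expectation at most
$$CB\,[(J/k)^{2u\beta}+k^{-\beta}]\,(k/n)^t.$$
Summing the geometric series gives
$$E_s|\hat\mu_n|^{2\beta}\le CB\,[\min(1,J/n)^{2u\beta}+n^{-\beta}].\tag{11}$$
Averaging over the seed by means of (9), we obtain
$$E|\hat\mu_n|^{2\beta}\le Cn^{-\beta}+Cn^{-2u\beta}\Big(1+\int_2^nx^{2u\beta-1}\rho_x^{\,r}\,dx\Big).\tag{12}$$

This leads to the main result.

**Theorem 4.1.** *Assume (A1)–(A3) and (L1), and suppose that $r\le3$ or $\lambda^2\ge N+4$. Put $\omega=r\min(\gamma,1)$.*

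*(i) If $\omega\le1$, then $\mathrm{MSE}_n\asymp\rho_n^{\,r}$. In particular, with a seed of $N+1$ samples,*
$$\mathrm{MSE}_n\asymp\begin{cases}n^{-(\lambda^2-N-2)/6},&N+2<\lambda^2<N+8,\\ (\log n)/n,&\lambda^2=N+8,\\ 1/n,&\lambda^2>N+8.\end{cases}$$

*(ii) If $\lambda^2\ge N+4$, then $\sqrt n(\hat\mu_n-\mu)$ converges in law to the normal distribution with mean $0$ and dispersion matrix $\nu\Sigma$.*

*(iii) If $\omega>1$, then $n\,\mathrm{MSE}_n\to\nu\operatorname{tr}\Sigma$. If $\omega=1$, then $\liminf n\,\mathrm{MSE}_n>\nu\operatorname{tr}\Sigma$.*

*Proof.* By (6), $2v>1$ when $\gamma\ge1/3$, and $2v>3\gamma$ when $\gamma<1/3$. The hypothesis thus ensures $2v>\min(1,\omega)$. It also ensures $\lambda^2\ge N+4$ whenever $\omega\ge1$.

(i) The lower bound follows from Theorem 3.1. For the upper bound, use (12) with $\beta=1$, $\omega<2u<\min(2v,t)$ and $2u\ne1$.

(ii) Condition on the seed. Let $\pi_k=\prod_{s\le i<k}(1-va_i)$, so that $\pi_k\sim ck^{-v}$. By Lemma 4.1,
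$$\frac{m_k}{\pi_k}=m_s+\sum_{s\le i<k}\frac{a_i\eta_{i+1}}{\pi_{i+1}}+\sum_{s\le i<k}\frac{a_i(vI-\Gamma_i)m_i}{\pi_{i+1}}.$$
Since $\Gamma_i\to vI$ boundedly, (8) with $u>1/2$ gives $E_s|(vI-\Gamma_i)m_i|=o(i^{-1/2})$. The last sum is therefore $o_P(n^{v-1/2})$, uniformly in $k\le n$.

The first sum is a martingale. The $\eta_i$ have bounded conditional moments of all orders, and their conditional dispersion matrices tend to $vI$. By the martingale central limit theorem, this sum multiplied by $\sqrt k\,\pi_k$ is asymptotically normal with dispersion $vI/(2v-1)$.

Finally, $p_k\to p$, so the strong law for the waiting times gives $K_n/n\to p$. Doob's inequality on the range $|k-pn|\le\delta n$, with $\delta\to0$, permits us to substitute $K_n$ for $\lfloor pn\rfloor$.

(iii) If $\omega>1$, choose $1/2<u<v$ and $\beta>1$ with $2u\beta<\min(\omega,t)$. Then (12) is $O(n^{-\beta})$, so $n|\hat\mu_n|^2$ is uniformly integrable and (ii) gives the limit.

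If $\omega=1$, use
$$nE|\hat\mu_n|^2\ge nE[|\hat\mu_n|^2;|\hat\mu_n|\le1]+nP(|\hat\mu_n|>1).$$
By (ii), the first term has lower limit at least $\nu N$. By Theorem 3.1, the second is bounded away from zero. ∎

**Remarks**

(1) For $r=1$ and $N+4\le\lambda^2\le N+8$, the estimate is asymptotically normal at rate $\sqrt n$, yet the ratio of its MSE to that of the non-GGA tends to infinity.

(2) The number $N+8$ has a simple origin. After $k$ acceptances, a zone of initial thickness $\varepsilon$ has thickness about $\varepsilon k^\gamma$. The total waiting time is about $\varepsilon^{-1}\sum k^{-\gamma}$, and this series converges exactly when $\lambda^2>N+8$.

## 5. EXACT CONSTANTS FOR ONE FEATURE

For $k\ge2$, define
$$W_k=\sqrt{\frac k2}\ \prod_{j=3}^k\frac{\operatorname{arsinh}(\lambda/\sqrt j)}{\lambda/\sqrt j}.$$
Expanding the logarithms shows that $k^\gamma W_k$ has a finite positive limit, where $\gamma=(\lambda^2-3)/6$.

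**Theorem 5.1.** *Let $N=1$, let the samples be independent and normal with variance $\Sigma$, and let the seed consist of two samples. If $\lambda>3$, then*
$$n\,\mathrm{MSE}_n\to\Big(\nu+\frac2\lambda\sum_{k\ge2}W_k\Big)\Sigma.$$
*If $\lambda=3$, then*
$$\frac n{\log n}\,\mathrm{MSE}_n\to\frac23\Big(\lim_{k\to\infty}kW_k\Big)\Sigma.$$

*Proof.* Let $W$ denote $\sum W_k$ in the first case and $\lim kW_k$ in the second. Write $\sigma_k=\sqrt{V_k}$, and let $\varphi$ be the standard normal density. The pair $(m_2,\sigma_2)$ has density $4\varphi(m)^2e^{-\sigma^2}$ for $\sigma>0$.

**Step 1: the time spent in the trap.** Fix $m$ and $x>0$, and condition on $m_2=m$ and $\sigma_2=\varepsilon=x\rho_n$. For large $n$, $R=1/\varepsilon$. Put $k_\pm=\lceil\kappa(\log n)^{\pm1/2}\rceil$, so that $\varepsilon k_-^\gamma\to0$.

Apply (5) with the origin moved to $m$. On the event that the noise size $Z$ is at most a given constant, the induction in Step 4 of Theorem 3.1 gives $|m_k-m|+\sigma_k\le C\varepsilon k^\gamma$ for $k\le k_-$. Since $Z$ is tight, uniformly for $l\le k\le k_-$,
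$$m_k=m+o_P(1),\qquad p_k=2\lambda\varphi(m)\sigma_k(1+o_P(1)),$$
$$\log(\sigma_k/\sigma_l)=\gamma\log(k/l)+O((1+Z)l^{-1/3})+o_P(1).\tag{13}$$

Any fixed number of the standardized samples converge in total variation to independent uniform variables $z_3,z_4,\ldots$ on $[-\lambda,\lambda]$. Thus, jointly in law for finitely many $k$,
$$\frac{\sigma_k}\varepsilon\to\Lambda_k=\prod_{j=3}^k\Big[\Big(1-\frac1j\Big)\Big(1+\frac{z_j^2}j\Big)\Big]^{1/2},\qquad
\varepsilon(T_{k+1}-T_k)\to\frac{\mathcal E_k}{2\lambda\varphi(m)\Lambda_k}.$$
Here the $\mathcal E_k$ are standard exponential variables, independent of each other and of the $z_j$. Direct integration gives $E\Lambda_k^{-1}=W_k$.

If $\gamma>1$, (13) shows that the indices $k\ge l$ contribute $O_P(l^{1-\gamma})$ to $\varepsilon T_{k_-}$.

If $\gamma=1$, the variance of $\varepsilon T_{k_-}$ given $Y$ is $O_P(1)$. By (13), its conditional mean divided by $\log n$ equals $l\varepsilon/(2\lambda\varphi(m)\sigma_l)$, up to a factor tending to one in probability as $n\to\infty$ and then $l\to\infty$.

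In both cases, therefore, $T_{k_-}/n\to\Theta/x$ in law, where
$$2\lambda\varphi(m)\Theta=\begin{cases}\sum_k\mathcal E_k/\Lambda_k,&\gamma>1,\\ \lim_kk/\Lambda_k,&\gamma=1.\end{cases}$$
For $\gamma=1$, the increments of $\log(k/\Lambda_k)$ form a noise, so (3) gives both existence of the limit and uniform integrability. Hence $E\Theta=W/(2\lambda\varphi(m))$ in both cases.

**Step 2: the contribution of thin seeds.** By (7), $T_{k_+}-T_{k_-}=o_P(n)$. By (8), $S_{k_+}=o_P(1)$. Thus $\hat\mu_n\to m\,1\{\Theta>x\}$ in law, except for countably many $x$. Lemma 4.2 supplies uniform integrability and domination, so for fixed $x_0$,
$$\rho_n^{-1}E[\hat\mu_n^2;\sigma_2\le x_0\rho_n]\to\int4\varphi(m)^2m^2\,E\min(\Theta,x_0)\,dm.$$
As $x_0\to\infty$, the right side tends to $(2W/\lambda)\int m^2\varphi(m)\,dm=2W/\lambda$.

**Step 3: the other seeds.** Choose $1/2<u<v$ and $\beta>1$ with $2u\beta<t$. On $\{\sigma_2>x_0\rho_n\}$, with $x_0\ge1$, we have $J/n\le C\rho_n\max(1,1/\sigma_2)$. By Lemma 4.2(b),
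$$\rho_n^{-1}E[B(J/n)^{2u};\sigma_2>x_0\rho_n]\le Cx_0^{1-2u}+o(1).\tag{14}$$
If $\gamma=1$, then $1/n=o(\rho_n)$, and (11) with exponent $2$, together with (14), completes the proof.

If $\gamma>1$, then for every $h>0$,
$$E_s[\hat\mu_n^2;n\hat\mu_n^2>h]\le CB\,[(J/n)^{2u}+h^{1-\beta}/n].$$
To see this, use (11) with exponent $2$ when $(J/n)^{2u}\ge1/n$, and with exponent $2\beta$ otherwise. By Theorem 4.1(ii), the remaining part $nE[\hat\mu_n^2;\,n\hat\mu_n^2\le h,\ \sigma_2>x_0\rho_n]$ tends to $\nu$ as $n\to\infty$ and then $h\to\infty$. Letting $x_0\to\infty$ in (14) completes the proof. ∎

## 6. ILLUSTRATION OF THE RESULTS

Table 1 lists consequences of Theorem 4.1. One additional seed sample lowers the critical value from $N+8$ to $N+5$.

*Table 1. Necessary and sufficient conditions for a normal class, within the range λ² > N + 2*

| Seed size | MSE of order $1/n$ | $n\,\mathrm{MSE}_n\to\nu\operatorname{tr}\Sigma$ |
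|---|---|---|
| $N+1$ | $\lambda^2>N+8$ | never |
| $N+2$ | $\lambda^2\ge N+5$ | $\lambda^2>N+5$ |
| $N+3$ | $\lambda^2\ge N+4$ | $\lambda^2>N+4$ |

For one feature and two seed samples, numerical evaluation of Theorem 5.1 gives the following approximate values. At $\lambda=3$ the limiting distribution suggests an MSE of $1.04\,\Sigma/n$, whereas the true asymptotic value is $5.8\,\Sigma(\log n)/n$. At $\lambda=4$ the corresponding values are $1.001\,\Sigma/n$ and $5.6\,\Sigma/n$.

For two features and three seed samples, the critical threshold is $\sqrt{10}\approx3.16$. This lies within the range of values tabulated in Ref. (3). Those values vary with $n$, however, and our theorems do not cover that schedule.

## 7. CONCLUSION

When a guard zone is learned from its own accepted samples, the MSE depends on how quickly a thin zone recovers. The widening exponent $(\lambda^2-N-2)/6$ does not depend on the density. For a normal class and a minimal seed, it determines the exact order of the MSE for every $\lambda^2>N+2$. We have not obtained matching upper bounds for mixtures, or treated varying thresholds.

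## SUMMARY

The MSE of a guard-zone algorithm with a learned metric and a constant threshold $\lambda>\sqrt{N+2}$ is compared with that of the sample mean. For a normal class and $N+1$ initial samples, the two have the same order exactly when $\lambda>\sqrt{N+8}$. A logarithmic factor is lost at this threshold, and a power of $n$ below it. The loss comes from rare initial samples lying near a hyperplane, and larger initial samples reduce it.

## APPENDIX

### Proof of Lemma 3.1

Call the integral $F$. The substitution $x=m+V^{1/2}z$ shows that it is $C^2$.

In an eigenbasis of $V$, we have $g(x)\le C\prod_i(1+|x_i|)^{-1-1/d}$. Enclosing the ellipsoid in a box gives $F\le C\prod_i\min(1,y_i^{-1/2})$, where the $y_i$ are the eigenvalues of $V^{-1}$. Hence
$$\Phi\le C+\sum_i\Big[\frac{\log y_i}L-\frac{\log^+y_i}{2\alpha}\Big].$$
Each summand is nonpositive and tends to $-\infty$ as $y_i\to0$ or $\infty$. For $V$ in a compact set, $F\to0$ as $|m|\to\infty$. This proves compactness.

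Put $\tau=\operatorname{tr}M-d$, so that $D=L-\tau$. In the stated direction, the derivative of $\log\det V$ is $\tau$. Differentiation under the integral shows that the derivative of $\alpha^{-1}\log F$ is
$$\frac{2|b|^2+\operatorname{tr}[M(M-I)]}D=\frac{2|b|^2+\operatorname{tr}[(M-I)^2]+\tau}D.$$
Now use $\tau/D-\tau/L=\tau^2/(LD)$. ∎

### Proof of Lemma 4.1

(a) Let $\psi(\theta)=\log\int_{G(0,V)}e^{\theta'x-|x|^2/2}dx$. By the Brascamp–Lieb inequality,⁽¹²⁾ a normal law with dispersion $I$, conditioned on a convex set, has dispersion at most $I$. Thus $0\prec\nabla^2\psi\preceq I$, which gives the exponential bound.

By symmetry $\nabla\psi(0)=0$, so
$$E(Y-m)=\nabla\psi(-m)=-\Gamma m,\qquad\Gamma=\int_0^1\nabla^2\psi(-hm)\,dh.$$
By convexity, $m'\Gamma m\ge\psi(-m)-\psi(0)\ge c|m|-C$, uniformly for $V$ in compact sets.

(b) The function $w=\lambda^2-|z|^2$ vanishes on the boundary of the ball. Integrating $\partial(z_iw)/\partial z_i$ by parts, as in Stein's identity, gives
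$$D-2M_{ii}=y_i^{-1/2}m^{(i)}E(wz_i)+y_i^{-1}E(wz_i^2),\tag{15}$$
where $m^{(i)}$ is the $i$th coordinate of $m$. The reflection $z_i\mapsto-z_i$ shows that $m^{(i)}E(wz_i)\le0$. Also $wz_i^2\le\lambda^4/4$.

(c) By Lemma 3.1, $\Phi$ attains its maximum, and any maximizer has $b=0$ and $M=I$. By (a), $b=0$ forces $m=0$. The density of $z$ is then proportional to $e^{-z'Vz/2}$ on the ball. The logarithm of its normalizing constant is strictly convex in $V$, so $V\mapsto M$ is injective. The solution is therefore unique, and rotation invariance gives $V=vI$. There $\Gamma=\operatorname{Cov}Y=vI\preceq I$.

Averaging (15) over $i$ gives
$$D-2=\frac vN E(w|z|^2)=\frac vN\big(DN-\operatorname{Var}|z|^2\big)<vD.$$
Since $D=2+6\gamma$, this proves (6). ∎

### Proof of Lemma 4.2

Write $e^{h|x|^2/2}=Ee^{\sqrt h\,g'x}$ with $g$ standard normal. Lemma 4.1(a) then gives, for $ha^2<1$,
$$E_ke^{h|x+a\eta_{k+1}|^2/2}\le(1-ha^2)^{-N/2}\exp\frac{h|x|^2}{2(1-ha^2)}.\tag{16}$$
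Since $1/s+\sum_{i\ge s}a_i^2<2/s\le1$, we can choose $t_\infty\in(1,2)$ such that the numbers defined by $1/t_k=1/t_\infty-\sum_{i\ge k}a_i^2$ satisfy $t_\infty\le t_k\le t_s<s$.

By (16) and $|(I-a_k\Gamma_k)m_k|\le|m_k|$, the sequence $t_k^{N/2}e^{t_k|m_k|^2/2}$ is a supermartingale. Hence
$$P_s\big(e^{t_\infty(m^*)^2/2}>x\big)\le Cx^{-1}e^{t_s|m_s|^2/2}.\tag{17}$$

(a) Since $U_k=k^{-1}\sum_{i\le k}|Y_i|^2$ and $|Y_{i+1}|\le m^*+|\eta_{i+1}|$,
$$U^*\le U_s+2(m^*)^2+2\sup_k\frac1k\sum_{s<i\le k}|\eta_i|^2.$$
By (16), $\exp\sum_{s<i\le k}(|\eta_i|^2/4-N/2)$ is a supermartingale. The supremum above therefore exceeds $2N+4x$ with probability at most $e^{-x}$. Combine this with (17) and the Cauchy–Schwarz inequality.

(b) Take $1<t<t_\infty$ and $B=\exp(t_s|m_s|^2/2+\varepsilon_0U_s)$, with $\varepsilon_0$ small. The first bound follows from (17) and Hölder's inequality. The seed mean is normal with dispersion $I/s$ and independent of $V_s$, so its factor in $B$ is integrable and can be separated.

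By Bartlett's decomposition,⁽¹³⁾
$$\det(sV_s)=\prod_{i=1}^N\xi_i^2,\qquad\operatorname{tr}(sV_s)=\sum_{i=0}^N\xi_i^2,$$
where the $\xi_i\ge0$ are independent, $\xi_0^2\sim\chi^2_{N(N-1)/2}$, and $\xi_i^2\sim\chi^2_{r+i-1}$ for $i\ge1$. In particular, $B$ is integrable.

Since $\Pi_j\le\Delta^2(\operatorname{tr}V)^{N-j}$, we have $R_j\le\Delta(1+\operatorname{tr}V)^N$. Thus $R>x$ implies
$$\xi_1e^{-\varepsilon_0\xi_1^2}<Q/x,\qquad Q=C\exp\Big(\varepsilon_0\sum_{i\ne1}\xi_i^2\Big)\Big/\prod_{i\ge2}\xi_i.$$
For every $h>0$, $E[e^{\varepsilon_0\xi_1^2};\xi_1e^{-\varepsilon_0\xi_1^2}<h]\le Ch^r$. This follows by direct integration on $\xi_1\le1$ and by Markov's inequality on $\xi_1>1$. Finally, $Q^r\exp(\varepsilon_0\sum_{i\ne1}\xi_i^2)$ is integrable, because $\xi_2^2,\ldots,\xi_N^2$ have more than $r$ degrees of freedom. ∎

### Proof of Lemma 4.3

Fix $1\le j\le N$ and work in an eigenbasis of $V_k$. Put $h_i=y_i\,\partial\log\Pi_j/\partial y_i$. Since $\Pi_j\asymp y_1\cdots y_j$,
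$$0\le h_i\le1,\qquad\sum_i h_i=j,\qquad\sum_i\frac{h_i}{y_i}=(N-j+1)\frac{\Pi_{j-1}}{\Pi_j}\le\frac C{y_j}.$$
As a sum of principal minors, $\Pi_j$ is affine along rank-one perturbations of $V^{-1}$. By (1) and the Sherman–Morrison formula, one update multiplies it by
$$(1-a_k)^{-j}\Big(1-\frac{a_k\sum_i h_iz_i^2}{1+a_k|z|^2}\Big).$$
Together with (2), this shows that the increment of $\log R_j$ is $a_kd_k+e_k$. Here $e_k$ is a noise, $d_k$ is bounded, and Lemma 4.1(b) gives
$$(j+2)d_k=j-\sum_ih_iM_{ii}-\frac j2(\lambda^2-N-D)\le-3\gamma j+\frac C{y_j}.$$

Next, $\Delta^2\le\Pi_{j-1}y_j^{N-j+1}$, so $\Delta^{j+1}\le R_{j-1}^{j+1}y_j^{N-j+1}$. Also $R_j^{j+2}\le Cy_j\Delta R_{j-1}^{j+1}$. Combining these inequalities gives $1/y_j\le C(R_{j-1}/R_j)^\vartheta$, where $\vartheta=(j+1)(j+2)/(N+2)$. Thus
$$d_k\le-\gamma_j+C(R_{j-1}/R_j)^\vartheta,\qquad\gamma_j=\frac{3j\gamma}{j+2}.$$

Write $R_{j,k}=R_j(V_k)$, and let $Z$ be the largest size of the $N$ noises. Fix $l\ge s$ and put $x_k=R_{j,k}^\vartheta\exp(-\vartheta\sum_{l\le i<k}e_i)$. Then
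$$x_{k+1}\le e^{-\vartheta\gamma_ja_k+Ca_k^2}x_k+Ca_ke^{\vartheta Zl^{-1/3}}R_{j-1,k}^\vartheta.$$
Iteration yields
$$R_{j,k}^\vartheta\le Ce^{CZl^{-1/3}}\Big[(l/k)^{\vartheta\gamma_j}R_{j,l}^\vartheta+\sum_{l\le i<k}\frac{(i/k)^{\vartheta\gamma_j}}{i}R_{j-1,i}^\vartheta\Big].$$
We have $R_0=1$, $\gamma_1=\gamma$, and $\gamma_j>\gamma$ for $j\ge2$. Induction on $j$ therefore gives
$$\max_jR_{j,k}\le Ce^{CZl^{-1/3}}\Big[1+(l/k)^\gamma\max_jR_{j,l}\Big].\tag{18}$$

Taking $l=s$ gives $\Delta_k\le\max_jR_{j,k}\le Ce^{CZ}(1+Rk^{-\gamma})$. Since (18) holds pathwise, we may use it again with $l=\lceil\max(s,\kappa,Z^3)\rceil$. This gives $\Delta_k\le C$ for all $k\ge le^{CZ/\gamma}$, proving the first assertion.

The set $G(0,V)$ is symmetric and contains the box $|x_i|\le y_i^{-1/2}$. Hence
$$p_k\ge ce^{-|m_k|^2/2}\prod_i\min(1,y_i^{-1/2})\ge ce^{-(m^*)^2/2}\,\Delta_k^{-1}(1+U^*)^{-N/2},$$
which proves (7). ∎

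### Proof of Lemma 4.4

We use an elementary descent bound. Suppose that $x_{k+1}-x_k\le a_kd_k+e_k$ for $k\ge l$, and that all sums of consecutive $e_k$ in this range lie in $[-\delta,\delta]$. Suppose also that $d_k\le A_0$ always, where $A_0\ge0$, and that $d_k\le-A<0$ whenever $x_k>h$. Considering the last index before $k$ at which $x\le h$, if there is one, gives
$$x_k\le\max\Big(h+A_0+\delta,\ x_l+\delta-A\log\frac{k+1}{l+1}\Big).\tag{19}$$

**Entering a compact set.** We have $U_{k+1}-U_k=a_kd_k+e_k'$, where $e_k'=a_k(|Y_{k+1}|^2-E_k|Y_{k+1}|^2)$. By Lemma 4.1(a),
$$d_k\le N-\operatorname{tr}V_k-m_k'\Gamma_km_k.$$
Let $Z'$ be the size of $e'$, defined as for a noise. Burkholder's and Doob's inequalities, with Lemma 4.2(a), give $E_s\sup_k|e_l'+\cdots+e_k'|^q\le Ce^{\varepsilon U_s}l^{-q/2}$. Summing over $l$ with $q>6$ shows that $1+Z'$ is moderate.

For every $A$ there is $h(A)$ such that $d_k\le-A$ whenever $U_k>h(A)$ and $\det V_k\ge c$. This is immediate if $\operatorname{tr}V_k\ge N+A$. Otherwise $V_k$ lies in a compact set, and Lemma 4.1(a) applies.

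Use (19) with $\delta=1$, starting beyond $Z'^3$ and the index $\Xi\kappa$ of Lemma 4.3. It shows that the state lies in a nonrandom compact set $\mathcal K_A$ for all $k\ge\Xi\kappa\, e^{U^*/A}$, with a new moderate $\Xi$.

**Approaching the fixed point.** On $\mathcal K_A$, the increment of $\Phi$ is $a_k\dot\Phi$ plus a noise, which we set to zero outside $\mathcal K_A$. By Lemmas 3.1 and 4.1(c), $\dot\Phi$ is bounded away from zero on $\mathcal K_A\cap\{\Phi\le\max\Phi-\delta\}$. Apply (19) to $\max\Phi-\Phi$, with $h=\delta$ and $A_0=0$. We obtain
$$\Phi(m_k,V_k)\ge\max\Phi-2\delta\qquad\text{for }k\ge\Xi_{A,\delta}\,\kappa\, e^{U^*/A},$$
where $\Xi_{A,\delta}$ is moderate. These superlevel sets shrink to $(0,vI)$ as $\delta\to0$, which proves convergence.

Let $\tau\ge s$ be the first index from which $\Gamma_k\succeq uI$ holds permanently. For small $\delta$ and every $A$, we have $\tau/\kappa\le2\Xi_{A,\delta}e^{U^*/A}$. Given $q$ and $\varepsilon$, take $A$ large and apply Lemma 4.2(a) and the Cauchy–Schwarz inequality. This shows that $1+\tau/\kappa$ is moderate.

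**The rate.** Put $Q_k=\sum_{i\ge k}a_i\eta_{i+1}$ and $Q_k^*=\sup_{j\ge k}|Q_j|$. Under $P_s$, every $L^q$ norm of $Q_k^*$ is at most $C_qk^{-1/2}$. By Lemma 4.1(a),
$$m_{k+1}+Q_{k+1}=(I-a_k\Gamma_k)(m_k+Q_k)+a_k\Gamma_kQ_k.$$
Iterating from $\tau$, and using $|m_j|\le m^*$ before $\tau$, gives
$$S_k\le C(\tau/k)^u(m^*+Q_s^*)+CQ_k^*+C\sum_{s\le i<k}(i/k)^u\,\frac{|Q_i|}i.$$
The first term is at most $\Xi(\kappa/k)^u$. The other two have $L^q$ norms at most $C_q(k^{-1/2}+k^{-u})$, since $u\ne1/2$. As $\kappa\ge1$, this proves (8). ∎
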